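\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Stackelberg Secretary Game with Many Players: Equilibrium Rewards Decay Faster than any Power, but not Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $N$ objects in random order is passed down a hierarchy of players. Each player may remove one object, observes only the relative ranks of the objects left by the players above him, and wins only by selecting the best of all $N$ objects. Ramsey (2024) formulated this game and analysed the case of two players. This article treats many players, at the equilibrium in which a player accepts the best object he has seen so far whenever doing so is optimal. For large $k$ and $N\ge 2^k$, both the reward of the $k$-th player and the probability that the first $k$ players all miss the best object are shown to lie between $\exp\{-Ck(\ln\ln k/\ln k)^2\}$ and $\exp\{-k^{1/3}/5\}$, where $C$ is an absolute constant. The upper bound holds for every $N$ and every Nash equilibrium. By contrast, the probability of missing the best object is exponentially small in $k$ if the players cooperate, or if they compete but see the removed objects. Thus competition and concealment together destroy the exponential rate, although neither does so alone. The exact rate within these bounds is not determined.
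\end{abstract}

\section{Introduction}\label{sec1}

The classical secretary problem asks a decision maker (DM) to pick the best of $N$ objects that arrive in random order, using relative ranks alone and without recall. The optimal rule lets a proportion of about $e^{-1}$ of the objects pass and then takes the first object that beats all its predecessors. It succeeds with probability at least $e^{-1}$ (see Gilbert and Mosteller 1966).

Gilbert and Mosteller also consider a DM who has $k$ choices and wins when one of them is the best object. The optimal strategy is then given by $k$ time thresholds. Matsui and Ano (2016) show that the asymptotic probability of winning is the sum of these thresholds. The probability of losing is exponentially small in $k$ (see also Ezra \textit{et al.} 2018).

Game-theoretical versions of the problem go back to Dynkin (1969). Immorlica \textit{et al.} (2006) study competing employers when conflicts are settled at random. Karlin and Lei (2015) consider $k$ employers with fixed priorities who all observe every object (for two players, see Sakaguchi 1980). We call this the \emph{public game}. They show that each employer uses a time threshold. The equilibrium rewards add up to the value of the problem with $k$ choices (see Ezra \textit{et al.} 2021). Hence, competition in the public game does not reduce the probability that the best object is selected.

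In other models, the sequence is altered before the DM sees it. Bradac \textit{et al.} (2020) let an adversary insert objects. Correa \textit{et al.} (2025) study prophet inequalities in which the $k$ largest values are removed. Ramsey (2007) considers a stopping game in which the second player does not observe the object taken by the first.

The game considered here was formulated by Ramsey (2024), which is the closest earlier work. The players form a hierarchy and each is shown only the objects left by those above him. An object that is the best a player has seen may therefore be worse than one that has already been removed. For two players, Ramsey shows that the optimal response is history dependent and places the asymptotic reward of Player 2 between $0.199217$ and $0.199548$. He proposes games with more players as a direction for research and expects the case of three players to be much harder. We know of no analysis of the equilibrium beyond two players.

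This article asks how well such a hierarchy performs when it is long. Is the best object eventually selected, and is it selected as efficiently as in the public game? We consider the equilibrium in which, as in Ramsey (2024), ties are resolved in favour of accepting. Let $v_k$ be the reward of Player $k$ and let $f_k$ be the probability that the first $k$ players all miss the best object. It will be shown that for large $k$ and $N\ge 2^k$ both quantities lie between
\[
\exp\left\{-Ck\left(\frac{\ln\ln k}{\ln k}\right)^2\right\}\quad\mbox{and}\quad \exp\left\{-\frac{k^{1/3}}{5}\right\}.
\]
The answer to the first question is therefore yes and the answer to the second is no. The loss is not caused by lack of information alone, since $k$ cooperating players with the same information miss the best object with probability at most $3e^{-k/e}$.

Neither bound requires the equilibrium strategies to be calculated. The upper bound rests on an estimate of how many misleading objects $k$ deletions can create. The lower bound rests on the fact that a player cannot distinguish such an object from one that really is the best so far and has reached him because the players above him have used up their choices. If the best object is very rarely missed, then almost all misleading objects must also be accepted. Accepting them exposes a new layer of misleading objects, which must be accepted in turn. Exponential decay would require more layers to be removed than there are players to remove them. The layers are those used by Hammersley (1972) in studying monotone subsequences.

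Section \ref{sec2} defines the game, states the main theorem and describes two benchmarks. Section \ref{sec3} shows that the equilibrium reward of a player determines when he starts accepting objects. Section \ref{sec4} estimates what a player can obtain against arbitrary predecessors. The main theorem is proved in Section \ref{sec5}. Section \ref{sec6} discusses what remains open.

\section{The Game and Two Benchmarks}\label{sec2}

The objects are linearly ordered and all $N!$ orders of appearance are equally likely. The \emph{moment} of an object is its position in the original sequence. The \emph{relative rank} $R_n$ is the rank of the $n$-th object among the first $n$, with rank 1 being the best. The $R_n$ are independent and $R_n$ is uniform on $\{1,\ldots,n\}$ (R\'{e}nyi 1962). Hence, if an event $E$ is determined by $R_1,\ldots,R_n$ and implies that $R_n=1$, then
\begin{equation}\label{best}
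P(E\mbox{ and the $n$-th object is the best of all})=\frac nN\,P(E).
\end{equation}

Player $k$, for $k=1,2,\ldots$, is shown the objects not accepted by Players $1,\ldots,k-1$, in their original order. He observes only $S_1,S_2,\ldots$, where $S_i$ is the rank of the $i$-th object shown to him among the first $i$ shown to him. In particular, he is not told where objects have been removed. He may accept at most one object, when it is shown. His reward is the probability that he accepts the best of all $N$ objects. For convenience, we regard objects as being shown to a player even after he has made his choice.

An object is a \emph{candidate for Player $k$} if it is shown to him and is better than every object shown to him earlier. Since at most $k-1$ objects are hidden from him, such an object has relative rank at most $k$. Under pure strategies, the fate of the first $n$ objects is determined by $R_1,\ldots,R_n$.

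The equilibrium is defined inductively. Fix the strategies of Players $1,\ldots,k-1$. After any possible history $(S_1,\ldots,S_i)$, Player $k$ accepts the current object if and only if it is a candidate for him and the conditional probability that it is the best of all is at least his optimal conditional reward from continuing. After an impossible history he rejects. By backward induction, this is an optimal response. No player's reward depends on the players below him, so these pure strategies form a Nash equilibrium for any number of players. We call it \emph{the equilibrium}. Let $v_k$ be the reward of Player $k$ and set
\[
f_0=1,\qquad f_k=1-v_1-\cdots-v_k .
\]
Both quantities also depend on $N$.

\begin{theorem}\label{main}
There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$ and $N\ge 2^k$, both $x=v_k$ and $x=f_k$ satisfy
\[
\exp\left\{-Ck\left(\frac{\ln\ln k}{\ln k}\right)^2\right\}\le x\le\exp\left\{-\frac{k^{1/3}}{5}\right\}
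\]
at the equilibrium. For $k\ge k_0$, the upper bound holds for every $N$ and at every Nash equilibrium, pure or mixed.
\end{theorem}

The first benchmark is obtained by letting the players cooperate, without giving them any extra information. They can imitate a DM with $k$ choices by acting in reverse order of priority.

\begin{proposition}\label{team}
For $N\ge 2^k$, there are strategies for Players $1,\ldots,k$ under which the best object is missed with probability at most $3e^{-k/e}$.
\end{proposition}

\begin{proof}
Let $m=\lceil Ne^{-k/e}\rceil$. For $1\le t\le k$, let Player $k+1-t$ accept the $t$-th object of relative rank 1 after moment $m$. He can recognise this object, since the players above him only remove later ones. Let $T$ be the number of objects of relative rank 1 after moment $m$. It is a sum of independent indicators with mean at most $\ln(N/m)\le k/e$. Thus
\[
P(T>k)\le e^{-k}E[e^T]\le e^{-k+(e-1)k/e}=e^{-k/e}.
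\]
The best object is missed only if $T>k$ or it is among the first $m$ objects. The latter event has probability at most $e^{-k/e}+2^{-k}\le 2e^{-k/e}$.
\end{proof}

The second benchmark is the public game. For completeness, we recall why its equilibrium satisfies the same bound. Let $U_j(n)$ be the optimal probability of obtaining the best object using $j$ choices after moment $n$. Put $D_j=U_j-U_{j-1}$ and $D_0=\infty$. The optimality equation is $U_j(n-1)=U_j(n)+\frac1n[n/N-D_j(n)]^+$. Backward induction on $n$ gives $D_j\le D_{j-1}$ and
\[
D_j(n-1)=\frac{n-1}{n}D_j(n)+\frac1n\min\left\{D_{j-1}(n),\max\left\{\frac nN,D_j(n)\right\}\right\}.
\]
This is also the recursion for the reward of the player who is $j$-th among those still searching in the public game. Indeed, a player above him takes an object of relative rank 1 exactly when $n/N\ge D_{j-1}(n)$, and he then moves up one place. The first $k$ rewards therefore add up to $U_k(0)$. By Proposition \ref{team}, $U_k(0)\ge 1-3e^{-k/e}$ when $N\ge 2^k$.

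\section{The Form of the Equilibrium}\label{sec3}

Although the equilibrium strategies are history dependent, each begins with a time threshold. This extends a property found by Ramsey (2024) for Player 2 and by Karlin and Lei (2015) in the public game.

\begin{proposition}\label{thresh}
At the equilibrium:
\begin{description}
\item[a)] $v_1\ge v_2\ge\cdots$.
\item[b)] None of Players $1,\ldots,k$ ever accepts an object appearing at a moment $n<Nv_k$.
\item[c)] For $k\ge2$, Player $k$ accepts the first object of relative rank 1 to appear at a moment $n$ with $Nv_k\le n<Nv_{k-1}$, if there is one.
\end{description}
\end{proposition}

\begin{proof}
Player $k$ could run his equilibrium strategy without acting on it, ignore the object that it selects, and apply the strategy of Player $k+1$ to the other objects. He would then obtain $v_{k+1}$. This proves part a).

Call a strategy \emph{$m$-blind} if it rejects the first $m$ objects shown and its later decisions depend only on $S_{m+1},S_{m+2},\ldots$. Suppose that Players $1,\ldots,k-1$ use $m$-blind strategies. The vector $(R_{m+1},\ldots,R_N)$ determines the absolute rank of each object after moment $m$, and hence the set of absolute ranks of the first $m$ objects. By induction on the players, it determines which objects Players $1,\ldots,k-1$ accept. It thus determines the observations $S_{m+1},S_{m+2},\ldots$ of Player $k$ and which of them, if any, corresponds to the best object. This vector is independent of $(S_1,\ldots,S_m)=(R_1,\ldots,R_m)$.

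There are two consequences. First, the decisions of Player $k$ after the first $m$ objects do not depend on $S_1,\ldots,S_m$. Second, for $n\le m$ his optimal reward after rejecting $n$ objects is a constant $c_n$, where $c_0=v_k$ and
\begin{equation}\label{cn}
c_{n-1}=\frac1n\max\left\{\frac nN,c_n\right\}+\frac{n-1}{n}c_n,\qquad 1\le n\le m.
\end{equation}
If $c_{n-1}>n/N$, then Equation (\ref{cn}) forces $c_n>n/N$, and so $c_n=c_{n-1}$. Hence, he rejects at every moment $n\le m$ with $n<Nv_k$. Since $c_n\le v_k$, he is willing to accept a candidate at every moment $n\le m$ with $n\ge Nv_k$.

Using part a) and induction on $k$, it follows that Players $1,\ldots,k$ all use $m$-blind strategies for every $m<Nv_k$. This proves part b). Part c) follows on taking $m$ to be the largest integer below $Nv_{k-1}$.
\end{proof}

\section{The Auxiliary Problem with Arbitrary Predecessors}\label{sec4}

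We now show that Player $k+1$ can always obtain a definite share of the probability left by the players above him.

\begin{proposition}\label{share}
Let $k\ge1$ and let Players $1,\ldots,k$ use arbitrary, possibly randomized, strategies. Suppose that they all miss the best object with probability $f>0$, and put $\lambda=\ln(8ek/f)$. Then Player $k+1$ has a strategy with reward at least
\[
\frac{f}{6(\sqrt{k\lambda}+\lambda)} .
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=f/8$. Put $m=\lfloor\varepsilon N\rfloor$ if $\varepsilon N\ge k$, and $m=0$ otherwise. The sum $\sum_{n=m+1}^N1/n$ is at most $\ln(2/\varepsilon)$ in the first case and at most $1+\ln(k/\varepsilon)$ in the second. In both cases it is at most $\lambda$. The first $m$ objects shown to Player $k+1$ appear by moment $m+k$, so they include the best object with probability at most $2\varepsilon$.

For $n\ge m$, define the following quantities:
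\begin{itemize}
\item $t_n$ is the number of candidates for Player $k+1$ at moments $m+1,\ldots,n$;
\item $d_n$ is the number of objects accepted by Players $1,\ldots,k$ up to moment $n$;
\item $b_n-1$ is the number of objects among the first $n$ that are better than every object shown to Player $k+1$ up to moment $n$.
\end{itemize}
Thus $1\le b_n\le d_n+1\le k+1$. There are three possibilities at moment $n+1$. If $R_{n+1}>b_n$, then $t$ and $b$ are unchanged and $d$ does not decrease. If $R_{n+1}\le b_n$ and one of Players $1,\ldots,k$ accepts the object, then $b$ and $d$ both increase by one and $t$ is unchanged. Otherwise, the object is a candidate, $t$ increases by one, $b_{n+1}=R_{n+1}$ and $d$ is unchanged.

For $\theta>0$, set $Z_n=\exp\{t_n+\theta(b_n-d_n)\}$. This process can increase only in the third case. Let $\mathcal F_n$ be generated by $R_1,\ldots,R_n$ and the players' randomization. Then
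\[
E[Z_{n+1}\mid\mathcal F_n]\le Z_n\left(1+\frac1{n+1}\sum_{\rho=1}^{b_n}e^{1+\theta(\rho-b_n)}\right)\le Z_n\exp\left\{\frac{e(1+1/\theta)}{n+1}\right\},
\]
since $(1-e^{-\theta})^{-1}\le1+1/\theta$. Also, $Z_m\le e^\theta$ and $Z_N\ge\exp\{t_N+\theta(1-k)\}$. Taking $\theta=\sqrt{e\lambda/k}$, we obtain
\[
E[e^{t_N}]\le\exp\{\theta k+e(1+1/\theta)\lambda\}=\exp\{2\sqrt{ek\lambda}+e\lambda\}.
\]
Let $M=2\sqrt{ek\lambda}+(e+1)\lambda$. By Markov's inequality, $P(t_N>M)\le e^{-\lambda}\le\varepsilon$.

For each integer $t$ with $1\le t\le M$, consider the rule that rejects the first $m$ objects shown and accepts the $t$-th candidate after them. Suppose that the best object is shown to Player $k+1$, that it is not among the first $m$ objects shown, and that $t_N\le M$. Then one of these rules selects it. This event has probability at least $f-3\varepsilon=5f/8$, so one of the rules has reward at least $5f/(8M)$. The result follows from $M\le\frac{15}{4}(\sqrt{k\lambda}+\lambda)$.
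\end{proof}

For arbitrary predecessors, this bound has the correct order over a wide range of values of $f$. The following proposition is proved in the appendix and is not needed for Theorem \ref{main}.

\begin{proposition}\label{sharp}
Let $k$ be sufficiently large, $10\ln k\le\gamma\le k/100$ and $N\ge e^{3\gamma}$. There are randomized strategies for Players $1,\ldots,k$ for which $\gamma e^{-\gamma}/10\le f\le\gamma e^{-\gamma}$ and every strategy of Player $k+1$ has reward at most $100f/\sqrt{k\gamma}$.
\end{proposition}

\section{Asymptotics of the Equilibrium Rewards}\label{sec5}

Let $L_j=-\ln f_j$, so that $0=L_0\le L_1\le\cdots\le\infty$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in the other parameters.

\subsection{An upper bound on the equilibrium rewards}

Consider any $N$ and any Nash equilibrium. Suppose that $L_k\le k^{1/3}/4$ and put $\lambda=k^{1/3}/4+\ln(8ek)$. Each player uses an optimal response, so for $1\le j<k$ Proposition \ref{share} gives
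\[
L_{j+1}-L_j=-\ln\left(1-\frac{v_{j+1}}{f_j}\right)\ge\frac{v_{j+1}}{f_j}\ge\frac1{6(\sqrt{k\lambda}+\lambda)}=\frac{1-o(1)}{3k^{2/3}} .
\]
Summing gives $L_k\ge(1-o(1))k^{1/3}/3$, a contradiction for large $k$. Hence, $f_k\le\exp\{-k^{1/3}/4\}$ for all large $k$. Since $v_k\le f_{k-1}$, the upper bound in Theorem \ref{main} follows.

\subsection{Misleading candidates}

For $j\le l$, say that an object \emph{survives from $j$ to $l$} if it is a candidate for Player $j+1$ and none of Players $j+1,\ldots,l$ accepts it. Such an object need not have relative rank 1. The next lemma shows that if such objects are not very rare, then the best object can also be missed. The bound depends on how many of the first $j$ players are prepared to accept anything at that stage.

\begin{lemma}\label{insert}
Let $k\ge4$ and $0\le i\le j\le l<k$. Let $s$ be an integer with $k^7\le s\le N/2$, and put $q=\lfloor s/k^3\rfloor$. Suppose that Players $1,\ldots,l$ use pure strategies that accept only candidates, and that Players $1,\ldots,i$ never accept any of the first $2s$ objects. If, with probability at least $3k^{-4}$, some object appearing at one of the moments $s+1,\ldots,s+q$ survives from $j$ to $l$, then
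\[
f_l\ge\frac sN\,k^{-7(j-i+1)} .
\]
\end{lemma}

\begin{proof}
Call the moments $s+1,\ldots,s+q$ the \emph{block}. Call an object \emph{prominent} if its relative rank is at most $k$. Survivors are prominent, and Players $1,\ldots,l$ accept only prominent objects. Each object in the block is prominent with probability at most $k/s$, independently of the past, and $qk/s\le k^{-2}$. Let $Q_x$ be the event that no prominent object appears at moments $s+1,\ldots,s+x$.

For $0\le x<q$, take the objects shown to Player $j+1$ up to moment $s+x$ and append an object that is better than all of them. Call $x$ \emph{open} if none of Players $j+1,\ldots,l$ would accept the appended object. The decisions of these players are determined by the relative order of the sequence shown to Player $j+1$. Hence, whether $x$ is open depends only on the relative order of the objects shown to him up to moment $s+x$. Let $X$ be the number of open $x$ if $Q_q$ occurs, and let $X=0$ otherwise.

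\emph{Step 1: $E[X]$ is large.} The block contains two or more prominent objects with probability at most $k^{-4}$. If the object at moment $s+x+1$ survives and is the first prominent object in the block, then $Q_x$ occurs and $x$ is open. By the independence of the relative ranks, $P(Q_q,\,x\mbox{ open})\ge\frac12P(Q_x,\,x\mbox{ open})$. Therefore
\[
3k^{-4}\le k^{-4}+\frac ks\sum_{x=0}^{q-1}P(Q_x,\,x\mbox{ open})\le k^{-4}+\frac{2k}{s}E[X],
\]
and so
\begin{equation}\label{EX}
E[X]\ge sk^{-5}\ge2k .
\end{equation}

\emph{Step 2: inserting objects.} Put $d=j-i+1\le k$. Let $B$ be the event that some object of relative rank 1, appearing at one of the moments $s+1,\ldots,s+q+d$, is accepted by none of Players $1,\ldots,l$. Note that $s+q+d\le2s\le N$.

Let $\sigma$ be an ordering of $s+q$ objects for which $Q_q$ occurs, and let $x_1<\cdots<x_d$ be open for $\sigma$. For $t=1,\ldots,d$, insert a new object directly after the $(s+x_t)$-th object of $\sigma$. Each new object is taken to be better than all the objects of $\sigma$ and all the earlier new objects. This gives an ordering $\sigma'$ of $s+q+d$ objects. We claim that $B$ occurs whenever the sequence begins with $\sigma'$.

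The first $s$ objects have the same fate under $\sigma'$ as under $\sigma$. Insertion does not decrease relative ranks, so the other objects of $\sigma$ are still not prominent, and none of them is accepted. Players $1,\ldots,i$ accept nothing, and Players $i+1,\ldots,j$ accept at most $d-1$ objects. Hence, there is a first new object, say the $t$-th, that is shown to Player $j+1$. The objects shown to him before it are exactly those shown to him up to moment $s+x_t$ under $\sigma$, in the same relative order. Since $x_t$ is open, none of Players $j+1,\ldots,l$ accepts this object. It has relative rank 1, which proves the claim.

\emph{Step 3: counting.} The new objects are exactly the objects of $\sigma'$ after moment $s$ that have relative rank 1. Thus $\sigma'$ determines $\sigma$ and $x_1,\ldots,x_d$. It follows that
\[
P(B)\ge\frac1{(s+q+d)!}\sum_\sigma\binom{X(\sigma)}{d}\ge(2s)^{-d}\,E\left[\binom Xd\right].
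\]
We have $\binom Xd\ge[(X-k)^+/k]^d$, and the right-hand side is convex in $X$. Jensen's inequality and (\ref{EX}) give
\[
P(B)\ge(2s)^{-d}\left(\frac{s}{2k^6}\right)^d\ge k^{-7d}.
\]
Finally, applying Equation (\ref{best}) at each moment $n>s$ and summing gives $f_l\ge(s/N)P(B)$.
\end{proof}

\subsection{A lower bound on the equilibrium rewards}

We now work at the equilibrium. For large $k$, define
\[
r=\left\lfloor\frac{\ln k}{12\ln\ln k}\right\rfloor,\qquad\Lambda=\frac{100k}{r^2}.
\]

\begin{proposition}\label{lower}
If $k$ is sufficiently large and $N\ge e^\Lambda$, then $L_{k-1}\le\Lambda$.
\end{proposition}

\begin{proof}
Suppose that $L_{k-1}>\Lambda$. We will show that Players $1,\ldots,k-1$ accept at least $k$ objects on average, which is impossible.

\emph{Step 1: players who are still waiting.} For $0\le u\le\Lambda$, let $J(u)=\max\{j:L_j\le u\}$. Then $J$ is non-decreasing, $J(u)\le k-2$ and
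\begin{equation}\label{J}
L_{J(u)+1}>u .
\end{equation}
For large $k$, we have $\Lambda+\ln(8ek)\le k$. Proposition \ref{share} and the bound $v_1\ge e^{-1}$ therefore give
\begin{equation}\label{vf}
v_j\ge\frac{f_{j-1}}{12k}\qquad\mbox{whenever }1\le j\le k\mbox{ and }L_{j-1}\le\Lambda .
\end{equation}
By Proposition \ref{thresh}b), Players $1,\ldots,J(u)$ never accept an object before moment $Ne^{-u}/(12k)$.

Put $h=k^{1/4}$, $\bar p=\lfloor\Lambda/(2h)\rfloor$ and $a_p=\lceil Ne^{-(p+1)h}\rceil$. For $0\le p<\bar p$, define the \emph{window}
\[
W_p=\{a_{p+1}+1,\ldots,a_p\}.
\]
These windows are disjoint. For large $k$,
\[
a_{p+1}\ge e^{\Lambda/2-h}\ge k^7\qquad\mbox{and}\qquad2a_p\le4Ne^{-(p+1)h}<\frac{Ne^{-ph}}{12k}.
\]
Hence, $2a_p\le N$ and Players $1,\ldots,J(ph)$ never accept any of the first $2a_p$ objects.

\emph{Step 2: regular windows.} Let $G=\lceil\ln^5k\rceil$. Then $G^r\le(\ln k)^{6r}\le\sqrt k$, so $(p+G^r)h\le\Lambda$ for $p<\bar p$. For each window, define
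\[
j_0(p)=J(ph),\qquad j_t(p)=J((p+G^t)h)+1,\quad1\le t\le r.
\]
Thus $j_0(p)\le j_1(p)\le\cdots\le j_r(p)<k$. Call $W_p$ \emph{regular} if
\[
j_t(p)-j_0(p)\le G^th\ln^3k\qquad\mbox{for }1\le t\le r.
\]
In the sum over $p$ of $J((p+G^t)h)-J(ph)$, each increment of $J$ between consecutive multiples of $h$ is counted at most $G^t$ times. Hence,
\[
\sum_{p=0}^{\bar p-1}[j_t(p)-j_0(p)]\le G^tk+\bar p\le2G^tk .
\]
It follows that at most $2rk/(h\ln^3k)$ windows are not regular. This number is $o(\bar p)$, because $\bar p\sim50k/(r^2h)$ and $r=o(\ln k)$. For large $k$, there are therefore at least $\Lambda/(4h)$ regular windows. In Steps 3--5, we fix a regular window $W_p$ and write $j_t=j_t(p)$.

\emph{Step 3: survivors are rare.} Let $0\le t<r$ and $a_{p+1}\le s<a_p$. By Step 1, Lemma \ref{insert} applies with $(i,j,l)=(j_0,j_t,j_{t+1})$. By regularity, $j_t-j_0+1\le2G^th\ln^3k$. If the conclusion of the lemma held, then for large $k$
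\[
L_{j_{t+1}}\le(p+2)h+14G^th\ln^4k\le(p+G^{t+1})h,
\]
contradicting (\ref{J}). Hence, the block $s+1,\ldots,s+\lfloor s/k^3\rfloor$ contains an object surviving from $j_t$ to $j_{t+1}$ with probability less than $3k^{-4}$.

Since $\ln(a_p/a_{p+1})=h+o(1)$, the window is covered by at most $2hk^3$ consecutive blocks of this form. Let $A$ be the event that, for some $t<r$, some object in $W_p$ survives from $j_t$ to $j_{t+1}$. Then
\begin{equation}\label{rare}
P(A)\le r\cdot2hk^3\cdot3k^{-4}=o(1).
\end{equation}

\emph{Step 4: $r$ layers are removed.} Say that one object \emph{dominates} another if it appears earlier and is better. This relation is transitive. The \emph{depth} of an object $z$ is the greatest length of a chain of objects that ends with $z$ and in which each object dominates the next. Call an object in $W_p$ \emph{shallow} if its depth is at most $r$ and every object dominating it lies in $W_p$. An object that dominates a shallow object is itself shallow and has smaller depth.

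Suppose that $A$ does not occur. We show by induction on $t$ that every shallow object of depth at most $t$ is accepted by one of Players $1,\ldots,j_t$. For $t=0$ there are no such objects. Let $z$ be shallow with depth $t+1\le r$. By the induction hypothesis, all the objects dominating $z$ are accepted by Players $1,\ldots,j_t$. Hence, either one of these players accepts $z$, or $z$ is a candidate for Player $j_t+1$. In the latter case, one of Players $j_t+1,\ldots,j_{t+1}$ accepts it, since it does not survive. Thus, outside $A$, every shallow object is accepted by one of Players $1,\ldots,k-1$.

\emph{Step 5: the layers contain many objects.} Let $m=\lfloor r^2/16\rfloor$ and let $Y$ be the number of shallow objects of relative rank at most $m$. Take a moment $n$ with $r^2a_{p+1}<n\le a_p$ and condition on $R_n=\rho$, where $\rho\le m$. The objects dominating the $n$-th object are the best $\rho-1$ of the first $n-1$, and these $n-1$ objects are still in uniformly random order. The probability that one of the dominating objects precedes the window is at most $ma_{p+1}/(n-1)\le1/16$. The probability that $r$ of them form a chain is at most
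\[
\binom mr\frac1{r!}\le\left(\frac{e^2m}{r^2}\right)^r\le2^{-r}.
\]
For large $k$, it follows that
\[
E[Y]\ge0.9\sum_{n=r^2a_{p+1}+1}^{a_p}\frac mn=0.9\,m\,[h-2\ln r+o(1)]\ge0.8\,mh .
\]
Moreover, $Y$ is at most the number of $n\in W_p$ with $R_n\le m$. This number is a sum of independent indicators with mean at most $m(h+1)$, so $E[Y^2]\le2(mh)^2$. By the Cauchy--Schwarz inequality and (\ref{rare}), $E[Y\mathbf 1_A]=o(mh)$. By Step 4, the expected number of objects in $W_p$ accepted by Players $1,\ldots,k-1$ is therefore at least $0.7mh\ge r^2h/25$.

Summing over the regular windows, the expected number of objects accepted by these $k-1$ players is at least
\[
\frac{\Lambda}{4h}\cdot\frac{r^2h}{25}=k .
\]
This is the required contradiction.
\end{proof}

We can now complete the proof of Theorem \ref{main}. Note that $\Lambda=O(k(\ln\ln k/\ln k)^2)=o(k)$. For large $k$ and $N\ge2^k$, Proposition \ref{lower} thus applies both to $k$ and to $k+1$. The first application, together with (\ref{vf}), gives $v_k\ge e^{-\Lambda}/(12k)$. The second gives the lower bound on $f_k$. \qed

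\subsection{The cost of competition}

\begin{corollary}[to Theorem \ref{main}]
At the equilibrium:
\begin{description}
\item[a)] For $N\ge2^k$, the ratio of $f_k$ to the smallest probability of missing the best object that $k$ cooperating players can achieve is at least $\exp\{(e^{-1}-o(1))k\}$.
\item[b)] Let $K$ be the least $k$ with $f_k\le e^{-x}$. There are absolute constants $c_1,c_2>0$ such that, for large $x$ and all $N$ sufficiently large in terms of $x$,
\[
c_1\,x\left(\frac{\ln x}{\ln\ln x}\right)^2\le K\le c_2\,x^3 .
\]
Under cooperation, or in the public game, $\lceil e(x+\ln3)\rceil$ players suffice.
\item[c)] For $N\ge2^k$, all but $o(k)$ of the indices $j<k$ satisfy $v_{j+1}\ge(1-1/\ln k)v_j$.
\end{description}
\end{corollary}

\begin{proof}
Part a) follows from Theorem \ref{main} and Proposition \ref{team}. For part b), take $k=\lfloor c_1x(\ln x/\ln\ln x)^2\rfloor$ with $c_1=1/(2C)$. Then $\ln k\sim\ln x$, so the lower bound gives $f_k>e^{-x}$ for large $x$. The upper bound gives $f_k\le e^{-x}$ for $k\ge125x^3$. The last statement of part b) follows from Section \ref{sec2}. For part c), the terms $\ln(v_j/v_{j+1})$, $j<k$, are non-negative and their sum is at most $-\ln v_k=o(k/\ln k)$. Each exceptional index contributes more than $1/\ln k$ to this sum.
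\end{proof}

\section{Conclusion}\label{sec6}

This article has studied the Stackelberg secretary game with many players. At any Nash equilibrium, the probability that the first $k$ players miss the best object falls faster than any power of $k$. At the equilibrium with ties resolved by accepting, and for $N\ge2^k$, it does not fall exponentially. The number of competing players needed to attain a given reliability thus exceeds the number of cooperating players by an unbounded factor. In the public game, there is no such loss.

These results are asymptotic. The constants in the lower bound are large, and the bound gives no useful numerical information about a small number of players. The rule for resolving ties is used to obtain pure strategies that satisfy Proposition \ref{thresh}. We have not proved the lower bound for equilibria, if any exist, in which ties are resolved using the order of the early objects.

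The main open problem is to find the true order of $-\ln v_k$, which lies between $k^{1/3}$ and $k(\ln\ln k/\ln k)^2$. By Proposition \ref{sharp}, the exponent $1/3$ cannot be raised by improving the estimate for arbitrary predecessors. It would also be interesting to know whether exponential decay returns when the players are told where objects have been removed, but not their ranks. The insertion argument of Lemma \ref{insert} does not apply to that game.

\appendix
\section{Proof of Proposition \ref{sharp}}

Put $\varepsilon=e^{-\gamma}$, $r=\lfloor k/(10\gamma)\rfloor\ge10$ and $w=\lfloor\sqrt r\rfloor\ge\frac15\sqrt{k/\gamma}$. Let $n_0=\lceil\varepsilon^2N\rceil$ and $n_1=\lceil\varepsilon^{1/2}N\rceil$.

Objects are \emph{marked} as follows. The first $n_0$ objects are unmarked. For $n\ge n_0$, let $b_n$ be the rank of the best unmarked object among the first $n$ objects. The $(n+1)$-th object is marked if and only if
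\[
R_{n+1}\le b_n\le r\qquad\mbox{or}\qquad b_n>r\mbox{ and }R_{n+1}\le r-w .
\]
Every object of relative rank 1 after moment $n_0$ is marked. Every marked object has relative rank at most $r$. The number of objects of relative rank at most $r$ after moment $n_0$ is a sum of independent indicators with mean at most $2\gamma r\le k/5$. Hence, more than $k$ objects are marked with probability at most $e^{-k+(e-1)k/5}\le\varepsilon^2$.

If $n>n_1$, $R_n=1$ and $b_{n-1}>r$, then the $n$-th object is \emph{released} with probability $\varepsilon N/n$, independently of everything else. For $1\le t\le k$, Player $k+1-t$ waits for the $t$-th marked object, carries out this randomization if it applies, and accepts the object unless it is released. He accepts nothing else. He can follow this rule because the players above him remove only later objects.

Let $\Theta=\sum_{n=n_1+1}^NP(b_{n-1}>r)/n$ and $H=\sum_{n=n_1+1}^N1/n$. Then $\Theta\le H$ and $\gamma/2-1\le H\le\gamma/2$. The best object is released with probability $\varepsilon\Theta$. Otherwise, it is missed only if it is among the first $n_0$ objects or more than $k$ objects are marked. These two events have total probability at most $3\varepsilon^2$. Thus
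\begin{equation}\label{fapp}
\varepsilon\Theta\le f\le\varepsilon\Theta+3\varepsilon^2\le\gamma\varepsilon .
\end{equation}

To bound $\Theta$ from below, let $\phi(b)=\sum_{x=b}^r1/x$, with $\phi(b)=0$ for $b>r$. If $b_{n-1}\le r$, the conditional mean of $\phi(b_n)-\phi(b_{n-1})$ is $-1/n$. If $b_{n-1}>r$, this difference is non-zero only when $r-w<R_n\le r$, and it is then at most $2w/r$. Its conditional mean is therefore at most $2/n$. Summing over $n>n_1$ gives
\[
-(1+\ln r)\le2\Theta-(H-\Theta).
\]
Hence, $3\Theta\ge\gamma/2-2-\ln k\ge0.3\gamma$. Together with (\ref{fapp}), this gives the stated bounds on $f$.

Now fix a strategy of Player $k+1$, which may be assumed to be pure. The probability that some object is released before a given moment is at most $\sum_{n>n_1}\varepsilon N/n^2\le\varepsilon^{1/2}$. Hence, the probability that the best object is released after an earlier release is at most $\varepsilon^{3/2}H$.

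For $n>n_1$, let $E_n$ be the event that all of the following hold just before moment $n$: no object has been released, at most $k$ objects have been marked, $b_{n-1}>r$, and Player $k+1$ is still searching and would accept a candidate if one were shown next. On $E_n$, he has been shown exactly the unmarked objects. If in addition $r-w<R_n\le r$, then the $n$-th object is unmarked and is a candidate, so he accepts it. He accepts at most once, so $\sum_nP(E_n)w/n\le1$. On the other hand, given $E_n$, the $n$-th object is both released and the best of all with probability $\varepsilon/n$. His reward is therefore at most
\[
3\varepsilon^2+\varepsilon^{3/2}H+\sum_{n>n_1}\frac{\varepsilon P(E_n)}{n}\le3\varepsilon^2+\frac{\gamma\varepsilon^{3/2}}2+\frac\varepsilon w\le\frac{2\varepsilon}w\le\frac{100f}{\sqrt{k\gamma}} .
\]
Here we used $\varepsilon^{1/2}\le k^{-5}$, $w\le\sqrt k$ and $f\ge\gamma\varepsilon/10$. \qed

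\end{document}
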